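# The speed at which a model can be learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model is a Borel (or analytic) set of probability measures on sequences of outcomes from a finite set. We show that three properties are equivalent: every prior on the model weakly merges with almost every member; one belief weakly merges with every member; one prior on the closure of the model weakly merges with every member. The equivalence also holds for weak merging with density one, and at every speed of convergence if speed is measured up to square-summable errors, either period by period or cumulatively. It fails for the exact rates $t^{-v}$, $0<v\le 1$, and the closure cannot be omitted. When conditional probabilities are bounded away from zero, we obtain a formula for the best mean-square exponent up to $1/2$.

**Key words:** Rational learning, weak merging, speed of convergence, minimax theorem

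## 1. Introduction

A Bayesian's forecasts become accurate whenever the true measure is absolutely continuous with respect to his belief (Blackwell and Dubins (1962)). The theory of rational learning in games rests on this fact (Kalai and Lehrer (1993)). Sandroni and Smorodinsky (1999) found the speed: forecast errors are $o(t^{-1/2})$ outside a set of periods of density zero. They also showed that sufficiently fast convergence forces absolute continuity.

However, one belief can dominate only countably many mutually singular measures. So absolute continuity cannot hold throughout a family as small as the independent tosses of a coin of unknown bias. We ask when an arbitrary family of measures can be learned at a given speed, and whether a Bayesian who takes that family as his model can attain the speed.

Learning theorems come in two kinds. The first kind says that a Bayesian learns the truth outside a set to which his own prior gives probability zero (Doob (1949), Jackson, Kalai and Smorodinsky (1999), Al-Najjar and Shmaya (2014)). This means that he is sure that he will learn. The second kind says that he learns whichever member of the family is true. In statistical inference the two are far apart: the exceptional set can matter (Freedman (1963)), and for some questions no procedure removes it. We show that in forecasting it can be removed.

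Our results, for finitely many outcomes and any Borel or analytic model, are these.

1. Every prior on the model learns almost every member if and only if one belief learns every member. That belief can be taken to come from a prior on the closure of the model. Here learning may mean weak merging, weak merging with density one, or convergence at any prescribed speed up to square-summable errors.
2. In particular, let $0\le v\le 1/2$. If every prior weakly merges at the rate $t^{-v}$ with almost every member, then one prior on the closure does so, with density one, with every member.
3. The model can be learned with density one if and only if, under every prior, the information that the data carry about the truth grows sublinearly almost surely. If conditional probabilities are bounded away from zero, the best mean-square exponent up to $1/2$ is $(1-\alpha)/2$, where $\alpha$ is the growth exponent of this information under a least favorable prior.

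Examples show that the closure and the measurability assumption are needed in the first result. The bound $1/2$ and the density proviso are needed in the second.

Three lines of earlier work are closest. Noguchi (2015) characterizes the sets with which one belief weakly merges, with or without the density proviso, by countable families of conditioning rules. That characterization concerns neither speed nor priors on the set. Ryabko (2010, 2020) shows that if some predictor learns a family, then a discrete prior on the family does too, when errors are measured by total variation or by expected average relative entropy. We show that this is false for weak merging and becomes true with priors on the closure. Finally, the redundancy–capacity theorem (see Haussler (1997)) equates minimax and worst Bayesian expected logarithmic loss at a fixed horizon. It concerns bounds that are uniform over the model, and learnable models need not have any. To our knowledge, the passage from "every prior, almost everywhere" to "one belief, everywhere" is new for general models, even without a rate.

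The proofs borrow several ideas. The construction of an unfavorable prior follows the pattern of the perfect set theorem and of the construction of measures on sets of positive packing dimension (Joyce and Preiss (1995)). These correspond to models made of deterministic sequences. Countable decompositions into uniformly predictable classes appear in Wu and Santhanam (2021). Betting on one forecaster against another goes back to Vovk (1987). Passing a test by a fixed point or minimax argument is the idea of Levin (1976), Sandroni (2003) and Vovk, Takemura and Shafer (2005). Müller and Norets (2016) use a fixed point to select priors with frequentist guarantees.

Section 2 illustrates the difficulty. Sections 3 and 4 give the definitions, and section 5 states the dichotomy on which the results depend. The results and examples are in section 6, and section 7 applies them to repeated games. Proofs are collected in the appendix.

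## 2. Motivating example

A coin with bias $\theta\in[1/4,3/4]$ is tossed repeatedly, and an observer wants to know whether $\theta$ is rational. The path reveals $\theta$. Hence, under every prior, the posterior probability that $\theta$ is rational converges almost surely to the right answer $1_{\mathbb Q}(\theta)$.

Yet no rule is right for every $\theta$ (see Cover (1973) and Dembo and Peres (1994)). Suppose that guesses $Z_t\in[0,1]$, each based on finitely many tosses, converge almost surely to $1_{\mathbb Q}(\theta)$ for every $\theta$. Then the polynomials $E_\theta Z_t$ converge pointwise to $1_{\mathbb Q}$. This is impossible, because a pointwise limit of continuous functions on an interval has a point of continuity.

Forecasting is different because the outcomes expose a forecaster's errors. Someone who knows better can bet against him and grow rich, unless the errors are square-summable. The dividing line among powers of $t$ is $t^{-1/2}$, the rate found by Sandroni and Smorodinsky. Example 1 shows that, beyond this line, the obstruction above reappears in forecasting.

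## 3. The basic set-up

In each period $t=1,2,\ldots$ an outcome $a_t$ is drawn from a set $\Sigma$ with $n$ elements. The history before period $t$ is $h_t=(a_1,\ldots,a_{t-1})$, and $H$ is the set of finite histories. Let $\mathcal P$ be the set of probability measures on $\Sigma^\infty$. We write $\mu(h)$ for the probability that the path begins with $h$. We give $\mathcal P$ the weak topology, which is generated by the maps $\mu\mapsto\mu(h)$ and is compact and metrizable.

A *model* is a nonempty analytic set $M\subseteq\mathcal P$, that is, a continuous image of a complete separable metric space. Every nonempty Borel set is a model. The closure of $M$ is $\overline M$. A *belief* is any $\nu\in\mathcal P$. A *prior on $M$* is a Borel probability measure $\pi$ on $\mathcal P$ with $\pi(M)=1$. It induces the belief $\nu_\pi=\int\mu\,d\pi(\mu)$, and a joint law $P_\pi$ of the true measure $\mu$ and the path.

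A *forecast* is a map $q:H\to\Delta(\Sigma)$, and $q_t$ stands for $q(h_t)$. The set $Q$ of forecasts is compact and metrizable in the product topology. A measure defines a forecast, denoted by the same letter, through its conditional probabilities. After null histories we take these to be uniform. The error of $q$ in period $t$ is the Euclidean distance

$$d_t(\mu,q)=\|\mu_t-q_t\|\le\sqrt2 .$$

We write $x_+=\max(x,0)$. The symbol $O(1)$ denotes a term bounded in the horizon $T$, with a bound that may depend on the path.

## 4. Notions of convergence

Let $D^l_t$ be the total variation distance between the laws that $\mu$ and $\nu$ assign, given $h_t$, to the next $l$ outcomes. Every notion below includes the requirement that $\nu(h_t)>0$ for all $t$, $\mu$ a.s.

Following Sandroni and Smorodinsky (1999), $\nu$ *weakly merges with $\mu$ at the rate $t^{-v}$* if $t^vD^l_t\to0$, $\mu$ a.s., for every $l$. It does so *with density one* if, $\mu$ a.s., the set $\{t:t^vD_t^l>\varepsilon\}$ has density zero for every $l$ and every $\varepsilon>0$. When no rate is mentioned, $v=0$.

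The next definition treats many speeds at once.

**Definition 1.** *A standard is a pair $(r,b)$ of sequences of nonnegative numbers. A nonnegative sequence $d=(d_t)$ meets the standard if, for every $\varepsilon>0$,*

$$\Phi_\varepsilon(d)\equiv\sup_{T\ge1}\Big[\sum_{t\le T}(d_t-\varepsilon r_t)_+^2-\varepsilon b_T\Big]<\infty .$$

Thus $r_t$ is a tolerance for period $t$, and $b_T$ is a budget for the first $T$ periods. We write $\Phi_\varepsilon(\mu,q)$ when $d_t=d_t(\mu,q)$. This is a function of the path, and it is nonincreasing in $\varepsilon$.

**Definition 2.** *Given a standard, a belief $\nu$ learns $\mu$ if, $\mu$ a.s., $\nu(h_t)>0$ for all $t$ and the errors $d_t(\mu,\nu)$ meet the standard. A model is learnable if one belief learns all its members.*

The main cases are the following.

| $r_t$ | $b_T$ | Meaning |
|---|---|---|
| $1$ | $0$ | weak merging |
| $0$ | $T$ | weak merging with density one |
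| $0$ | $T^{1-2v}$, $0\le v<1/2$ | the rate $t^{-v}$ *in mean square*: $(T^{-1}\sum_{t\le T}d_t^2)^{1/2}=o(T^{-v})$ |
| $t^{-v}$ | $0$ | the rate $t^{-v}$ up to square-summable errors |
| $0$ | $0$ | $\sum_t d_t^2<\infty$ |

The last property is the one that Sandroni and Smorodinsky derive from absolute continuity. In all five cases, the distances $D_t^l$ meet the standard almost surely whenever the one-period errors do (lemma A.3).

A sequence that meets a standard still meets it after multiplication by a constant, or after addition of a square-summable sequence. So the choice of norm is immaterial. Moreover, mixing a forecast with the uniform distribution, with weight $2^{-t}$ in period $t$, gives a belief with full support that meets the same standards.

## 5. A dichotomy for models

Fix a standard. We first consider a weaker form of learning, in which countably many forecasts may be tried and the best one is chosen in hindsight.

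**Definition 3.** *A sequence of forecasts $q^1,q^2,\ldots$ covers $\mu$ if, $\mu$ a.s., for every natural number $m$ there is a $k$ such that $\Phi_{1/m}(\mu,q^k)<\infty$.*

**Proposition 1.** *For every model $M$, at least one of the following holds.*

1. *One sequence of forecasts covers every $\mu\in M$.*
2. *There are a prior $\pi$, carried by a compact subset of $M$, and numbers $\varepsilon,\eta>0$ such that $P_\pi(\Phi_\varepsilon(\mu,q)=\infty)\ge\eta$ for every forecast $q$.*

*Proof:* In the appendix.

In the second case, nature can draw the truth from a publicly known distribution and still defeat every forecaster with probability at least $\eta$.

## 6. Main results

**Proposition 2.** *For every standard and every model $M$, the following are equivalent.*

*(a) For every prior $\pi$ on $M$, the belief $\nu_\pi$ learns $\pi$-almost every $\mu$.*

*(b) For every prior $\pi$ carried by a compact subset of $M$, some belief learns $\pi$-almost every $\mu$.*

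*(c) Some belief learns every $\mu\in M$.*

*(d) For some prior $\pi^*$ on $\overline M$, the belief $\nu_{\pi^*}$ learns every $\mu\in M$.*

*(e) For every belief $\nu^0$ and every $\lambda\in(0,1]$, there is a prior $\pi^*$ on $\overline M$ such that $(1-\lambda)\nu^0+\lambda\nu_{\pi^*}$ learns every $\mu\in M$.*

*Proof:* In the appendix.

For a closed model, then, if every Bayesian is sure that he will meet a standard, some Bayesian meets it whatever the truth. By (e), any prior can be given this property by moving an arbitrarily small amount of probability. By (b), a model is learnable as soon as its compact subsets are.

In terms of the rates of Sandroni and Smorodinsky, we obtain the following.

**Corollary 1.** *Let $M$ be a model and $0\le v\le1/2$. Suppose that, for every prior on $M$, some belief weakly merges at the rate $t^{-v}$ with almost every $\mu$. Then, for some prior $\pi^*$ on $\overline M$, the belief $\nu_{\pi^*}$ weakly merges with density one at the rate $t^{-v}$ with every $\mu\in M$.*

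*Proof:* In the appendix.

Proposition 2 turns the search for a good belief into a question about information. Given a prior $\pi$, let

$$I_T^\pi=\log\frac{\mu(h_{T+1})}{\nu_\pi(h_{T+1})}.$$

This is the logarithm of the density of the posterior with respect to the prior, after $T$ periods, evaluated at the truth.

**Proposition 3.** *One belief weakly merges with density one with every member of a model $M$ if and only if $I^\pi_T/T\to0$, $P_\pi$ a.s., for every prior $\pi$ on $M$.*

*Proof:* In the appendix.

Lehrer and Smorodinsky (1996) showed that a subexponential likelihood ratio is sufficient for a given belief to weakly merge with density one with a given measure. Proposition 3 gives a necessary and sufficient condition for a whole model.

Let $\alpha(\pi)$ be the infimum of the numbers $\alpha>0$ such that $I_T^\pi/T^\alpha\to0$, $P_\pi$ a.s. Let $\alpha(M)$ be the supremum of $\alpha(\pi)$ over the priors on $M$.

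**Proposition 4.** *Suppose that all one-period conditional probabilities of all members of a model $M$ are at least $\gamma>0$.*

1. *If $b_T\to\infty$, then $M$ is learnable to the standard $(0,b)$ if and only if $I_T^\pi/b_T\to0$, $P_\pi$ a.s., for every prior $\pi$ on $M$.*
2. *Let $0\le v<1/2$. Then $M$ is learnable at the rate $t^{-v}$ in mean square if $v<(1-\alpha(M))/2$, and it is not if $v>(1-\alpha(M))/2$.*
3. *Some prior on $M$ attains $\alpha(M)$.*

*Proof:* In the appendix.

Every exponent $\alpha\in(0,1]$ occurs. Let the bias of a coin be reset arbitrarily to $1/3$ or $2/3$ at the dates $\lceil k^{1/\alpha}\rceil$, $k\ge1$. The uniform prior has $I_T^\pi\le T^\alpha\log2$ at every member, and it misjudges the bias by $1/6$ at each of these dates. Lemma A.4 and part 1 then give $\alpha(M)=\alpha$.

We now show that the restrictions in proposition 2 and corollary 1 are needed. The first two examples also show that proposition 2 cannot be stated directly for the exact rates of section 4.

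*Example 1.* In corollary 1, the words "with density one" cannot be deleted for $0<v\le1/2$, and the corollary is false for $1/2<v\le1$.

Let $L$ be the set of powers of two if $v\le1/2$, and the set of all periods if $v>1/2$. Put $c_t=t^{-v}/4$ for $t\in L$ and $c_t=0$ otherwise. In both cases $\sum c_t^2<\infty$. Each outcome consists of an alarm, which rings or not, and a toss. Under $\mu^\theta$, $\theta\in[1/4,3/4]$, all these are independent. The alarm rings with probability $\theta s_t$, where $s_t=1/((t+2)\log(t+2))$. Heads has probability $1/2+c_t1_{\mathbb Q}(\theta)$. These measures form a Borel model.

Since $\sum s_t=\infty$, the alarms reveal $\theta$ by the strong law of large numbers. So, under any prior, the posterior probability $w_t$ of the wrong value of $1_{\mathbb Q}(\theta)$ tends to zero almost surely. We have $D^l_t\le l(s_t+w_tt^{-v})$. Hence every prior weakly merges at the rate $t^{-v}$ with almost every member.

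Suppose that one belief $\nu$ attains this rate at every member (with density one, if $v>1/2$). For $t\in L$, let $Z_t$ be $(\nu_t(\text{heads})-1/2)/c_t$, truncated to $[0,1]$. The averages of $Z_t$ along $L$ converge to $1_{\mathbb Q}(\theta)$, $\mu^\theta$ a.s. By Kakutani's theorem, $\mu^\theta$ is equivalent to the measure with the same alarms and fair tosses. Under that measure, the expectations of the averages are polynomials in $\theta$ that converge to $1_{\mathbb Q}$. This is impossible, as in section 2.

*Example 2.* For $v>0$, the hypothesis of corollary 1 cannot be weakened to convergence with density one.

Put $c_t=t^{-v}/4$. The model consists of the independent tosses with biases $p_t\in[1/4,3/4]$ such that $p_t$ equals a constant $\theta$ when $t$ is a square, and $p_t=1/2+c_t1_{\mathbb Q}(\theta)$ outside a set of density zero. It is a Borel set. Given a prior, guess $1_{\mathbb Q}(\theta)$ by its more probable value, given the past tosses at square dates, and forecast accordingly. Almost surely the guess is eventually right. Then $D_t^l=0$ outside a set of density zero.

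Suppose that one belief attains the rate $t^{-v}$ with density one at every member. Define $Z_t$ as in example 1. Its averages converge to $1_{\mathbb Q}(\theta)$ almost surely under every member. Let $\bar\mu^\theta$ have bias $\theta$ at the squares and $1/2$ elsewhere. For irrational $\theta$, this measure is a member. For rational $\theta$, it is a mixture of members with the same $\theta$: independently at each nonsquare date, take $p_t=1/4$ with probability $c_t/(c_t+1/4)$, and $p_t=1/2+c_t$ otherwise. So the expectations of the averages under $\bar\mu^\theta$ give the same contradiction.

*Example 3.* In proposition 2(d), $\overline M$ cannot be replaced by $M$, even for weak merging.

The outcomes are heads, tails and a star. Time is divided into blocks. Block $k$ consists of an opening period, which shows a star or tails, followed by $k$ tosses. The *level* of a block is two plus the number of stars in earlier blocks. For each sequence of natural numbers $x_2<x_3<\cdots$, define $\mu^x$ as follows. Let block $k$ have level $l$.

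- If $k<x_l$, the block is *idle*. There is no star and the tosses are fair.
- If $k\ge x_l$, the block is *active*. With probability $1/l$ there is a star and the tosses are fair. With probability $l^{-3}$ there is a *run*: no star, and all $k$ tosses are set to heads. Otherwise the block proceeds as an idle one.

The map $x\mapsto\mu^x$ is continuous and injective, so these measures form a Borel model $M$.

The model is learnable. Consider the forecast of no stars and fair tosses. The level tends to infinity almost surely, so the errors in opening periods vanish. In an active block, the error at a toss is at most the conditional probability of a run. This probability is a martingale starting at $l^{-3}$, so it exceeds $\varepsilon$ during the block with probability at most $l^{-3}/\varepsilon$. The expected number of active blocks of level $l$ is $l$. Since $\sum l^{-2}<\infty$, almost surely only finitely many tosses have an error above $\varepsilon$.

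Now let $\nu$ come from a prior on $M$. We may assume that $\nu$ gives positive probability to every history that is possible under some member, since otherwise it fails by definition. Fix such a history $h$, ending just before a block of level $l$. Let $P$ be the law of the continuation in which all blocks are idle. Let $\lambda_k$ be the posterior probability, at the start of block $k$, that the block is active.

Under $\nu(\cdot\mid h)$ another star is certain. So the likelihood ratio of $\nu(\cdot\mid h)$ to $P$ tends to zero, $P$ a.s. Block $k$ multiplies this ratio by at least $1-\lambda_k(l^{-1}+l^{-3})\ge1-5\lambda_k/8$. Hence $\sum\lambda_k=\infty$, $P$ a.s.

The believed probability of a run in block $k$ is $\rho_k=\lambda_kl^{-3}$. Suppose that $\rho_k\ge2^{1-k}$, and let $j=\lceil\log_2(1/\rho_k)\rceil<k$. Under $P$, the first $j$ tosses are heads with probability $2^{-j}\ge\rho_k/2$. In that event the posterior probability of a run is at least $\rho_k/(\rho_k+2^{-j})\ge1/2$. So $\nu$ gives probability at least $3/4$ to heads at the next toss. Call this a mistake. The sum of $\rho_k$ over the blocks with $\rho_k\ge2^{1-k}$ diverges. By the conditional Borel–Cantelli lemma, a mistake occurs $P$ a.s.

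Choose $x_2,x_3,\ldots$ successively. Given the earlier terms, take $x_l$ so large that, with probability at least $1-2^{-l}$, a mistake occurs at level $l$ before block $x_l$. Under $\mu^x$, infinitely many mistakes occur in idle blocks almost surely. So $\nu$ does not weakly merge with $\mu^x$.

*Example 4.* Proposition 2 does not hold for arbitrary subsets of $\mathcal P$.

There is an uncountable set of binary sequences on which every Borel probability measure is purely atomic (a universal measure zero set; see Miller (1984)). Consider the point masses at these sequences. Every prior weakly merges with its atoms, by absolute continuity, so (a) holds. If a belief weakly merges with a point mass, then the sequence is recovered from a finite initial segment by following the more probable outcome. This is possible for only countably many sequences, so (c) fails.

## 7. An application to rational learning in game theory

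Consider a repeated game with perfect monitoring, finitely many players and finite action sets $\Sigma_j$. Let $\Sigma=\prod_j\Sigma_j$. A behavior strategy is a map $f_j:H\to\Delta(\Sigma_j)$, and a profile $f$ induces a measure $\mu_f$. Strategy spaces carry the product topology.

Fix a standard, a player $i$ and a nonempty Borel set $S$ of profiles of his opponents. Say that $i$ *can learn $S$* if there is a profile $g_{-i}$ such that $\mu_{(f_i,g_{-i})}$ learns $\mu_{(f_i,f_{-i})}$ for every $f_i$ and every $f_{-i}\in S$. This is the kind of learnability studied by Nachbar (2005), with a speed attached.

Let $M_S=\{\mu_f:f_{-i}\in S\}$. This is a model, because $f\mapsto\mu_f$ is continuous. An outside observer with a prior on $M_S$ makes Bayesian forecasts of the next actions of $i$'s opponents. He is not asked to forecast $i$.

**Proposition 5.** *Player $i$ can learn $S$ if and only if, for every prior $\pi$ on $M_S$, the observer's errors meet the standard $P_\pi$ a.s.*

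*Proof:* In the appendix.

So whenever a Borel set of strategies cannot be learned, a single distribution over plays is responsible, and it defeats even an observer who knows it. Otherwise, one conjecture works against the whole set, however player $i$ behaves.

Take the standard of weak merging, and suppose that each player holds such a conjecture and maximizes discounted payoffs. If the chosen strategies lie in the sets concerned, convergence to Nash equilibrium follows from Lehrer and Smorodinsky (1997) and Sandroni (1998). The last hypothesis is a substantive one (Nachbar (2005)), and our results do not remove it.

## 8. Appendix

For use in section 7, we prove propositions 1 and 2 and lemmas A.1 and A.2 when only a function $y(a_t)$ of the next outcome is to be forecast. Let $y$ take values in a set $Y$, and in these four proofs let $n=|Y|$. Let $e_t\in\mathbb R^Y$ be the unit vector of $y(a_t)$. Forecasts take values in $\Delta(Y)$, and $\mu_t=E_\mu(e_t\mid h_t)$. Sections 3 to 6 are the case $Y=\Sigma$.

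We repeatedly use the fact that a nonnegative supermartingale is almost surely bounded.

**Lemma A.1.** *Fix a standard and forecasts $q^1,q^2,\ldots$. There is a function $K:Q\times H\to(0,\infty)$, continuous in its first argument and equal to one at the empty history, with the following properties.*

1. *For every belief $\nu$, $K(\nu,h_t)$ is a martingale under $\nu$.*
2. *If the sequence covers $\mu$ and $p$ is any forecast, then $d_t(\mu,p)$ meets the standard $\mu$ a.s. on the event $\sup_tK(p,h_t)<\infty$.*

*Proof:* Fix $k$ and $m$. Put

$$z_t=q_t^k-p_t,\qquad s_t=(\|z_t\|-r_t/m)_+,\qquad \xi_t=s_t\Big\langle \frac{z_t}{\|z_t\|},\,e_t-p_t\Big\rangle,$$

with $\xi_t=0$ if $z_t=0$. Then $\xi_t$ is continuous in $p$, and $|\xi_t|\le\sqrt2\,s_t\le2$. Define

$$K^{k,m}(p,h_{T+1})=\prod_{t\le T}\Big(1+\frac{\xi_t}{16}\Big),\qquad K=\sum_{k,m\ge1}2^{-k-m}K^{k,m}.$$

Every factor lies in $[7/8,9/8]$, so at each history the series converges uniformly in $p$. If $p$ is the forecast of $\nu$, then $E_\nu(\xi_t\mid h_t)=0$. This gives continuity and part 1.

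For part 2, put $u_t=(d_t(\mu,q^k)-r_t/m)_+$. Since $\mu_t-p_t=z_t+(\mu_t-q^k_t)$,

$$E_\mu(\xi_t\mid h_t)\ge s_t\big(\|z_t\|-d_t(\mu,q^k)\big)\ge s_t(s_t-u_t)\ge\frac{s_t^2-u_t^2}{2}.$$

For $|x|\le1/2$ we have $1/(1+x)\le1-x+2x^2$. Therefore

$$E_\mu\Big(\frac1{1+\xi_t/16}\,\Big|\,h_t\Big)\le1-\frac{s_t^2-u_t^2}{32}+\frac{s_t^2}{64}\le\exp\Big(-\frac{s_t^2-2u_t^2}{64}\Big).$$

So $\exp\big(\sum_{t\le T}(s_t^2-2u_t^2)/64\big)/K^{k,m}(p,h_{T+1})$ is a nonnegative supermartingale under $\mu$. On the event that $K$ is bounded, it follows that almost surely, for all $k$ and $m$,

$$\sum_{t\le T}s_t^2\le2\sum_{t\le T}u_t^2+O(1).$$

By the triangle inequality, $(d_t(\mu,p)-2r_t/m)_+\le s_t+u_t$. Hence

$$\sum_{t\le T}\big(d_t(\mu,p)-2r_t/m\big)_+^2\le6\sum_{t\le T}u_t^2+O(1).$$

Given $m$, the covering property supplies a $k$ with $\sum_{t\le T}u_t^2\le b_T/m+O(1)$. So $\Phi_{6/m}(\mu,p)<\infty$ for every $m$. *q.e.d.*

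The next lemma uses the following case of the inequality of Fan (1972). Let $B$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $F:B\times B\to\mathbb R$ be continuous in its first argument and affine in its second. If $F(\beta,\beta)\le c$ for all $\beta\in B$, then some $\beta\in B$ satisfies $F(\beta,\mu)\le c$ for all $\mu\in B$.

**Lemma A.2.** *Let $K$ be as in lemma A.1. For every model $M$, belief $\nu^0$ and $\lambda\in(0,1]$, there is a prior $\pi^*$ on $\overline M$ such that $\nu^*=(1-\lambda)\nu^0+\lambda\nu_{\pi^*}$ has the following property. For every $\mu\in\overline M$, $\mu$ a.s., $\nu^*(h_t)>0$ for all $t$ and $\sup_tK(\nu^*,h_t)<\infty$.*

*Proof:* Let $B$ be the set of beliefs induced by priors on $\overline M$. It is compact and convex. Since $H$ is countable, some $\rho\in B$ gives positive probability to every history that is possible under a member of $\overline M$. For $\beta\in B$, put

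$$\hat\beta=(1-\lambda)\nu^0+\lambda(\beta+\rho)/2 .$$

The null histories of $\hat\beta$ do not depend on $\beta$. So the forecast of $\hat\beta$ is continuous in $\beta$. Define

$$W_T(\beta)=\max_{t\le T}K(\hat\beta,h_t)^{1/2},\qquad F_T(\beta,\mu)=E_\mu W_T(\beta).$$

The function $F_T$ is continuous in $\beta$ and affine in $\mu$. The maximal inequality for nonnegative martingales gives $\hat\beta(W_T(\beta)\ge x)\le x^{-2}$, so $E_{\hat\beta}W_T(\beta)\le2$. Since $\beta\le(2/\lambda)\hat\beta$, we get $F_T(\beta,\beta)\le4/\lambda$.

By Fan's inequality, the closed set

$$B_T=\{\beta\in B:F_T(\beta,\mu)\le4/\lambda\text{ for all }\mu\in B\}$$

is nonempty. These sets decrease with $T$, so they have a common point $\beta^*$. By monotone convergence, $E_\mu\sup_TW_T(\beta^*)\le4/\lambda$ for every $\mu\in\overline M$. Take a prior $\pi^*$ that induces $(\beta^*+\rho)/2$. *q.e.d.*

**Lemma A.3.** *Let $r$ be nonincreasing. If $\nu$ learns $\mu$ to the standard $(r,b)$, then $(D_t^l)_t$ meets that standard $\mu$ a.s., for every $l$.*

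*Proof:* All expectations are under $\mu$. Let $X_t\in[0,2]$ be a function of $h_t$. Since $e^{-x/2}\le1-x/4$ on $[0,2]$, the process

$$\exp\sum_{t\le T}\Big(\tfrac14E(X_{t+1}\mid h_t)-\tfrac12X_{t+1}\Big)$$

is a supermartingale. So $\sum_{t\le T}E(X_{t+1}\mid h_t)\le2\sum_{t\le T}X_t+O(1)$ almost surely. By induction on $j$,

$$\sum_{t\le T}E(X_{t+j}\mid h_t)\le2^j\sum_{t\le T}X_t+O(1).$$

Take $X_t=(d_t-\varepsilon r_t)_+^2$, where $d_t=d_t(\mu,\nu)$. Coupling the two laws one period at a time gives $D_t^l\le\sqrt n\sum_{j=0}^{l-1}E(d_{t+j}\mid h_t)$. Since $r$ is nonincreasing, the Cauchy–Schwarz inequality gives

$$(D_t^l-l\sqrt n\,\varepsilon r_t)_+^2\le nl\sum_{j=0}^{l-1}E(X_{t+j}\mid h_t).$$

The sum of the right side over $t\le T$ is at most $nl2^l\varepsilon b_T+O(1)$. Since $\varepsilon$ is arbitrary, the lemma follows. *q.e.d.*

**Lemma A.4.** *Suppose that $\nu(h_t)>0$ for all $t$, $\mu$ a.s. Put $J_T=\log(\mu(h_{T+1})/\nu(h_{T+1}))$ and $d_t=d_t(\mu,\nu)$. Then, $\mu$ a.s.,*

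1. *$J_T\ge\frac14\sum_{t\le T}d_t^2-O(1)$;*
2. *if all one-period conditional probabilities of $\nu$ are at least $\gamma>0$, then $J_T\le\frac1\gamma\sum_{t\le T}d_t^2+O(1)$.*

*Proof:* We have

$$\sum_a\sqrt{\mu_t(a)\nu_t(a)}=1-\tfrac12\sum_a\big(\sqrt{\mu_t(a)}-\sqrt{\nu_t(a)}\big)^2\le1-d_t^2/8 .$$

So $\exp(\sum_{t\le T}d_t^2/8-J_T/2)$ is a supermartingale, which gives part 1. In part 2,

$$\sum_a\frac{\mu_t(a)^2}{\nu_t(a)}=1+\sum_a\frac{(\mu_t(a)-\nu_t(a))^2}{\nu_t(a)}\le1+d_t^2/\gamma .$$

So $\exp(J_T-\sum_{t\le T}d_t^2/\gamma)$ is a supermartingale. *q.e.d.*

*Proof of Proposition 1:* Write $M=\{\mu^x:x\in X\}$, where $X$ is a complete separable metric space and $x\mapsto\mu^x$ is continuous.

*Step 1: removing the easy part.* Given $\varepsilon,\eta>0$, call $U\subseteq X$ *easy* if there is a countable set of forecasts that contains, for each $x\in U$, a forecast $q$ with

$$\mu^x\big(\Phi_{4n\varepsilon}(\mu^x,q)=\infty\big)\le4\eta .$$

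Suppose that $X$ is easy for all rational $\varepsilon,\eta>0$. Then the union of the corresponding countable sets covers every member of $M$, and the first alternative holds.

Otherwise, fix $\varepsilon$ and $\eta$ for which $X$ is not easy. Countable unions of easy sets are easy, and $X$ has a countable base. So the union of all easy open sets is easy. Its complement $C$ is closed and nonempty. No nonempty relatively open subset of $C$ is easy. Indeed, if $V$ is open and $V\cap C$ is easy, then $V$ is easy, so $V$ misses $C$.

For each natural number $N$, put

$$G_N(\mu,q)=\mu\big(\Phi_\varepsilon(\mu,q)>N\big).$$

This function is lower semicontinuous on $\mathcal P\times Q$. To see this, restrict the supremum in $\Phi_\varepsilon$ to $T\le T_0$. The probability becomes a finite sum of terms $\mu(h)1_{O_h}(\mu,q)$. Here $O_h$ is the open set on which $\mu(h)>0$ and the restricted supremum along $h$ exceeds $N$. These sums increase to $G_N$ as $T_0\to\infty$.

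*Step 2: randomizing does not help the forecaster.* Let $U$ be a nonempty relatively open subset of $C$. We claim that, for every $N$ and every probability measure $\sigma$ on $Q$, some $x\in U$ satisfies

$$\int G_N(\mu^x,q)\,d\sigma(q)>\eta. \tag{1}$$

For each $h$, form a vector of coordinatewise medians of $q(h)$ under $\sigma$. Let $\bar q(h)$ be its Euclidean projection on $\Delta(Y)$.

Fix $\mu$ and a path, and suppose that $A=\{q:\Phi_\varepsilon(\mu,q)\le N\}$ has $\sigma(A)\ge3/4$. Projection does not increase the distance to $\mu_t$. So, in some coordinate, the median differs from $\mu_t$ by at least $d_t(\mu,\bar q)/\sqrt n$. With $\sigma$-probability at least $1/2$, that coordinate of $q_t$ is at least as far from $\mu_t$ as the median is. Hence the forecasts $q\in A$ with $d_t(\mu,\bar q)\le\sqrt n\,d_t(\mu,q)$ have probability at least $1/4$. It follows that

$$\big(d_t(\mu,\bar q)-4n\varepsilon r_t\big)_+^2\le4n\int_A\big(d_t(\mu,q)-\varepsilon r_t\big)_+^2\,d\sigma(q).$$

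The sum of the right side over $t\le T$ is at most $4n(N+\varepsilon b_T)$. Therefore $\Phi_{4n\varepsilon}(\mu,\bar q)\le4nN$.

Since $U$ is not easy, some $x\in U$ has $\mu^x(\Phi_{4n\varepsilon}(\mu^x,\bar q)=\infty)>4\eta$. On this event we must have $\sigma(Q\setminus A)>1/4$. Fubini's theorem gives (1).

*Step 3: a finite lottery.* Fix $U$ and $N$. The function $G_N$ is the increasing limit of nonnegative continuous functions $G_{N,j}$. By (1) and monotone convergence, the open sets

$$\Big\{\sigma:\int G_{N,j}(\mu^x,q)\,d\sigma(q)>\eta\Big\},\qquad x\in U,\ j\ge1,$$

cover the compact set $\Delta(Q)$. Take a finite subcover, with points $x_1,\ldots,x_k$. Let $G=G_{N,j}$, where $j$ is the largest index in the subcover. Then

$$\min_\sigma\max_{i\le k}\int G(\mu^{x_i},q)\,d\sigma(q)>\eta .$$

By the minimax theorem, there are probabilities $w_1,\ldots,w_k$ with $\min_q\sum_iw_iG(\mu^{x_i},q)>\eta$. The function $G$ is uniformly continuous and $G\le G_N$. So the points $x_i$ have relatively open neighborhoods $U_i\subseteq C$, of diameter at most $1/N$ and with closures inside $U$, such that

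$$\sum_iw_i\inf_{x\in U_i}G_N(\mu^x,q)\ge\eta\qquad\text{for every }q\in Q. \tag{2}$$

*Step 4: the prior.* Start with $V_0=C$. Given $V_{N-1}$, apply step 3 to this set and to $N$, and let $V_N$ be $U_i$ with probability $w_i$. This defines a random branch of a finitely branching tree. By completeness, the sets $V_N$ along a branch have exactly one common point $x$. This point depends continuously on the branch, and the space of branches is compact. So the law $\pi$ of $\mu^x$ is carried by a compact subset of $M$.

Let $q$ be any forecast. Conditioning on the first $N-1$ draws and using (2), we obtain $P_\pi(\Phi_\varepsilon(\mu,q)>N)\ge\eta$. Letting $N\to\infty$ gives the second alternative. *q.e.d.*

*Proof of Proposition 2:* The implications (e) ⇒ (d) ⇒ (c) and (a) ⇒ (b) are immediate.

(c) ⇒ (a). Let $\nu$ learn every member of $M$. The constant sequence $\nu,\nu,\ldots$ covers every member. Let $K$ be given by lemma A.1, and let $\pi$ be a prior on $M$. Under $\nu_\pi$, almost surely, the martingale $K(\nu_\pi,h_t)$ is bounded and $\nu_\pi(h_t)>0$ for all $t$. So the same holds $\mu$ a.s. for $\pi$-almost every $\mu$. By part 2 of lemma A.1, $\nu_\pi$ learns these measures.

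(b) ⇒ (e). Condition (b) excludes the second alternative of proposition 1. So one sequence of forecasts covers every member of $M$. Apply lemma A.1 to this sequence, and lemma A.2 to the resulting function $K$. By part 2 of lemma A.1, the belief $\nu^*$ learns every member of $M$. *q.e.d.*

*Proof of Corollary 1:* The hypothesis implies (b) for the standard $r_t=t^{-v}$, $b_T=0$. Take $\pi^*$ from (d), and fix $\mu\in M$, $l$ and $\varepsilon>0$. By lemma A.3, the sequence $z_t=(D_t^l-\varepsilon t^{-v})_+$ is square-summable, $\mu$ a.s. As in Sandroni and Smorodinsky (1999), Kronecker's lemma gives $T^{-1}\sum_{t\le T}tz_t^2\to0$. Since $v\le1/2$, the inequality $t^vD_t^l>2\varepsilon$ implies $tz_t^2>\varepsilon^2$. So it holds only on a set of density zero. *q.e.d.*

*Proof of Proposition 3:* Use the standard $r_t=0$, $b_T=T$. If $I^\pi_T/T\to0$ almost surely for every prior, then part 1 of lemma A.4 gives (a). Proposition 2 gives (c).

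Conversely, let $\nu$ learn every member of $M$, and let $\pi$ be a prior on $M$. For $0<\gamma<1/n$, define a belief $\nu^\gamma$ by $\nu_t^\gamma(a)=(1-n\gamma)\nu_t(a)+\gamma$. Then $d_t(\mu,\nu^\gamma)^2\le2d_t(\mu,\nu)^2+4n^2\gamma^2$. By part 2 of lemma A.4,

$$\limsup_T\frac1T\log\frac{\mu(h_{T+1})}{\nu^\gamma(h_{T+1})}\le4n^2\gamma\qquad(P_\pi\text{ a.s.}).$$

The ratio $\nu^\gamma(h_t)/\nu_\pi(h_t)$ is a nonnegative supermartingale under $\nu_\pi$, so it is bounded $P_\pi$ a.s. Hence $\limsup I_T^\pi/T\le4n^2\gamma$. Let $\gamma\to0$, and note that $I_T^\pi$ is almost surely bounded below by part 1 of lemma A.4. *q.e.d.*

*Proof of Proposition 4:* The conditional probabilities of $\nu_\pi$ are averages of those of members of $M$, so they are at least $\gamma$. By lemma A.4, $P_\pi$ a.s., $I_T^\pi/b_T\to0$ if and only if $\sum_{t\le T}d_t(\mu,\nu_\pi)^2/b_T\to0$. Part 1 is now the equivalence of (a) and (c). Part 2 follows by taking $b_T=T^{1-2v}$.

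For part 3, choose priors $\pi_k$ with $\alpha(\pi_k)\to\alpha(M)$, and put $\pi=\sum_k2^{-k}\pi_k$. The ratio $\nu_\pi(h_t)/\nu_{\pi_k}(h_t)$ is a nonnegative supermartingale under $\nu_{\pi_k}$. So $I_T^{\pi_k}\le I_T^\pi+O(1)$, $P_{\pi_k}$ a.s. Since $P_{\pi_k}$ is absolutely continuous with respect to $P_\pi$, we get $\alpha(\pi_k)\le\alpha(\pi)$ for every $k$. *q.e.d.*

*Proof of Proposition 5:* Take $Y=\prod_{j\ne i}\Sigma_j$ and $y(a)=a_{-i}$. The condition on the observer is (a) for the model $M_S$. We show that player $i$ can learn $S$ if and only if (c) holds. Identify $f_{-i}(h)$ with the product distribution on $Y$. The one-period error of $\mu_{(f_i,g_{-i})}$ on the full outcome is

$$\|f_i(h_t)\|\cdot\|f_{-i}(h_t)-g_{-i}(h_t)\|,$$

and the first factor lies between $|\Sigma_i|^{-1/2}$ and $1$.

If $i$ can learn $S$ with $g_{-i}$, then $g_{-i}$ together with uniform play by $i$ defines a belief that satisfies (c).

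Conversely, let $\nu$ satisfy (c). Let $g_j(h_t)$ be the marginal of $\nu_t$ on $\Sigma_j$, mixed with the uniform distribution with weight $2^{-t}$. Taking marginals does not increase total variation distance. The distance between two product distributions is at most the sum of the distances between their marginals. So

$$\|f_{-i}(h_t)-g_{-i}(h_t)\|\le c\,\big(d_t(\mu_f,\nu)+2^{-t}\big)\qquad(\mu_f\text{ a.s.}),$$

where $c$ depends only on the action sets. The right side meets the standard. Each $g_j$ has full support, so $\mu_{(f_i,g_{-i})}(h_t)>0$, $\mu_f$ a.s. Hence $i$ can learn $S$. *q.e.d.*

## References

[1] Al-Najjar N, Shmaya E (2014) Learning the ergodic decomposition. arXiv:1406.6670

[2] Blackwell D, Dubins L (1962) Merging of opinions with increasing information. Annals of Mathematical Statistics 33:882–886

[3] Cover T (1973) On determining the irrationality of the mean of a random variable. Annals of Statistics 1:862–871

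[4] Dembo A, Peres Y (1994) A topological criterion for hypothesis testing. Annals of Statistics 22:106–117

[5] Doob J (1949) Application of the theory of martingales. In: Le calcul des probabilités et ses applications. CNRS, Paris, pp 23–27

[6] Fan K (1972) A minimax inequality and applications. In: Shisha O (ed) Inequalities III. Academic Press, pp 103–113

[7] Freedman D (1963) On the asymptotic behavior of Bayes' estimates in the discrete case. Annals of Mathematical Statistics 34:1386–1403

[8] Haussler D (1997) A general minimax result for relative entropy. IEEE Transactions on Information Theory 43:1276–1280

[9] Jackson M, Kalai E, Smorodinsky R (1999) Bayesian representation of stochastic processes under learning: de Finetti revisited. Econometrica 67:875–893

[10] Joyce H, Preiss D (1995) On the existence of subsets of finite positive packing measure. Mathematika 42:15–24

[11] Kalai E, Lehrer E (1993) Rational learning leads to Nash equilibrium. Econometrica 61:1019–1045

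[12] Lehrer E, Smorodinsky R (1996) Compatible measures and merging. Mathematics of Operations Research 21:697–706

[13] Lehrer E, Smorodinsky R (1997) Repeated large games with incomplete information. Games and Economic Behavior 18:116–134

[14] Levin L (1976) Uniform tests of randomness. Soviet Mathematics Doklady 17:337–340

[15] Miller A (1984) Special subsets of the real line. In: Kunen K, Vaughan J (eds) Handbook of set-theoretic topology. North-Holland, pp 201–233

[16] Müller U, Norets A (2016) Coverage inducing priors in nonstandard inference problems. Journal of the American Statistical Association 111:1233–1241

[17] Nachbar J (2005) Beliefs in repeated games. Econometrica 73:459–480

[18] Noguchi Y (2015) Merging with a set of probability measures: A characterization. Theoretical Economics 10:411–444

[19] Ryabko D (2010) On finding predictors for arbitrary families of processes. Journal of Machine Learning Research 11:581–602

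[20] Ryabko D (2020) Universal time-series forecasting with mixture predictors. arXiv:2010.00297

[21] Sandroni A (1998) Necessary and sufficient conditions for convergence to Nash equilibrium: The almost absolute continuity hypothesis. Games and Economic Behavior 22:121–147

[22] Sandroni A (2003) The reproducible properties of correct forecasts. International Journal of Game Theory 32:151–159

[23] Sandroni A, Smorodinsky R (1999) The speed of rational learning. International Journal of Game Theory 28:199–210

[24] Vovk V (1987) On a randomness criterion. Soviet Mathematics Doklady 35:656–660

[25] Vovk V, Takemura A, Shafer G (2005) Defensive forecasting. In: Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics

[26] Wu C, Santhanam N (2021) Prediction with finitely many errors almost surely. In: Proceedings of the 24th International Conference on Artificial Intelligence and Statistics
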